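\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\T}{^{\top}}
\DeclareMathOperator{\tr}{tr}

\title{Leaving One Object Out: The Oracle Complexity of Cross-Validation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leave-one-out cross-validation on $n$ objects asks for $n$ fits of a model. Its standard approximations have error $O(n^{-2})$, but with $d$ parameters they use on the order of $n\min\{d,n\}$ per-object derivative evaluations. We determine the true cost for smooth losses with Lipschitz Hessians and a strongly convex average. Error $n^{-2}$ requires $\Theta(n\min\{d,\sqrt n\})$ evaluations, so $O(\sqrt n)$ passes over the data suffice in every dimension. More generally, with order $b$ passes the optimal dimension-free error is of order $n^{-3/2}b^{-1}$ for the cross-validation score, $n^{-3/2}b^{-1/2}$ for the individual held-out losses, and $n^{-1}b^{-1/2}$ for the refitted models. The algorithm expands the one-object change of the loss landscape around a single minimum and sketches each per-object Hessian separately. The lower bounds hold for all adaptive randomized algorithms and match without logarithmic gaps.
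\end{abstract}

\section{Introduction}\label{sec:intro}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Quantity & Optimal error, $b$ passes & $b\asymp1$ & $b\asymp\sqrt n$\\
\midrule
Cross-validation score & $n^{-3/2}b^{-1}$ & $n^{-3/2}$ & $n^{-2}$\\
The $n$ held-out losses & $n^{-3/2}b^{-1/2}$ & $n^{-3/2}$ & $n^{-7/4}$\\
The $n$ refitted models & $n^{-1}b^{-1/2}$ & $n^{-1}$ & $n^{-5/4}$\\
\bottomrule
\end{tabular}
\caption{\textbf{Summary of the results.} A pass is $n$ oracle calls, $1\lesssim b\lesssim n$, and the dimension is unrestricted. Every entry is both an upper and a lower bound on the root mean square error.}
\label{tab:overview}
\end{table}

Leave-one-out cross-validation is a basic tool for assessing and selecting models \cite{stone}. Each object is removed in turn, the model is refitted, and the loss on the removed object is recorded. Even if a fit takes only a few passes over the data, the total cost is quadratic in the sample size.

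A large literature seeks to avoid this cost. The infinitesimal jackknife and the Newton-step approximation replace each refit by a linear system in the Hessian \cite{beirami,giordano,rad}. They reproduce the score up to $O(n^{-2})$ \cite{wilson}. In high dimension, however, those linear systems are themselves the bottleneck, and the known remedies use sparsity, low rank, or a generalized linear model \cite{sb,sub,randalo}. This leaves a basic question. \emph{For general smooth losses in high dimension, can this accuracy be reached at a lower order of cost than that of $n$ refits, and what is the least possible cost?}

We formulate the question in the oracle model of finite-sum optimization and answer it. Our starting point is an idea that Kiselev and Grabovoy \cite{kg} used to study the convergence of loss landscapes. They write the change caused by one object as $1/n$ times a difference of losses, expand to second order at a single minimum, and control the result by a norm bound on each per-object Hessian. We use the same three steps. In particular, we keep the Hessian as an average of $n$ bounded matrices throughout. Sketching these matrices separately makes their errors cancel, which gains a factor $\sqrt n$ over sketching their average. Table~\ref{tab:overview} gives the outcome.

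\textbf{Contributions.}
\begin{itemize}
\item We compute the leave-one-out score to error $n^{-2}$ with $O(n^{3/2})$ oracle calls and $O(n^{3/2}d)$ further arithmetic operations. The best dimension-free bound that we can extract from earlier methods is $O(n^2)$ calls.
\item We prove matching upper and lower bounds along the whole trade-off between cost and accuracy, for the score, the individual losses and the models.
\item We show that randomization and Lipschitz Hessians both matter. If either is dropped, the cost becomes quadratic.
\end{itemize}

\textbf{Outline.} Section~\ref{sec:rw} reviews earlier work by topic. Section~\ref{sec:prelim} sets up the model and the expansion. Section~\ref{sec:main} states the bounds, and Section~\ref{sec:comp} compares them with existing methods. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss their scope. All proofs are in Appendix~\ref{app}.

\section{Related Work}\label{sec:rw}

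\textbf{Loss Landscapes under a Change of Sample.}
The analysis of \cite{kg} bounds the one-object change of the landscape for fully connected networks. It assumes that the two landscapes share a minimum. We must drop that assumption, because cross-validation measures the effect of the displacement of the minimum. The cost of minimizing every prefix average of a sequence of losses is studied in \cite{continual}. Neither paper treats held-out losses.

\textbf{Approximate Cross-Validation.}
Approximations by one linear system per object are analyzed in \cite{beirami,giordano,rad,wilson}. Their $O(n^{-2})$ error is known, and Lemma~\ref{lem:expand} is a version of it. High-dimensional variants exploit sparse solutions \cite{sb} or low-rank data \cite{sub}. The closest algorithmic work is RandALO \cite{randalo}, which applies randomized diagonal estimation to linear models. We know of no earlier subquadratic dimension-free guarantee at accuracy $n^{-2}$ for general losses, and of no oracle lower bound for cross-validation.

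\textbf{Randomized Linear Algebra.}
Random Neumann series go back to \cite{forsythe}. They were applied to sampled Hessians in \cite{lissa} and to influence functions in \cite{koh}. Hutch++ \cite{hutchpp} combines Hutchinson's trace estimator \cite{hutch} with exact treatment of a dominant subspace. We borrow this splitting, as well as adjoint error correction \cite{pierce}, randomized Hadamard transforms \cite{ac} and Frequent Directions \cite{liberty}. Applied directly to our problem, both Neumann sampling and Hutch++ give quadratic cost (Section~\ref{sec:comp}).

\textbf{Oracle Lower Bounds.}
The cost of a single finite-sum fit is studied in \cite{ws,hannah}. Lower bounds for matrix--vector queries use the fact that an invariant random matrix remains random on the unexplored subspace \cite{simchowitz,braverman}. We combine this fact with the integration by parts behind the van Trees inequality \cite{gill}. This lets us treat the exact nonlinear score at precisions finer than its linearization error.

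\section{Preliminaries}\label{sec:prelim}

\subsection{General notation}

Object $i\in[n]$ has a training loss $\ell_i$ and a validation loss $\varphi_i$, both in $C^2(\R^d)$. They may coincide, or differ by a regularizer, for example. Put
\[
\cL=\frac1n\sum_{j=1}^n\ell_j,\qquad \cL_{-i}=\frac1{n-1}\sum_{j\ne i}\ell_j,
\]
and let $\theta^*$ and $\theta_{-i}$ be their minimizers. The held-out losses and the score are
\[
c_i=\varphi_i(\theta_{-i}),\qquad \CV=\frac1n\sum_{i=1}^nc_i .
\]
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm.

\begin{assumption}\label{as}
Fix $L>\mu>0$, $G>0$ and $\rho,R\ge0$. For all $i$ and $\theta$:
\begin{enumerate}
\item[(a)] $\nabla^2\cL(\theta)\succeq\mu I$, $\|\nabla^2\ell_i(\theta)\|\le L$ and $\|\nabla^2\varphi_i(\theta)\|\le L$;
\item[(b)] $\|\theta^*\|\le R$, $\|\nabla\ell_i(\theta^*)\|\le G$ and $\|\nabla\varphi_i(\theta^*)\|\le G$;
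\item[(c)] $\nabla^2\ell_i$ is $\rho$-Lipschitz in the spectral norm.
\end{enumerate}
\end{assumption}

Individual losses need not be convex. Let $\kappa=L/\mu$. Throughout, $n\ge n_0$, and the positive constants $n_0,c,C$ depend only on $(\mu,L,G,\rho,R)$. The same holds for constants hidden in asymptotic notation. None depends on $d$. For $n\ge2\kappa$, each $\cL_{-i}$ is $\mu/2$-strongly convex, so $\theta_{-i}$ is well defined.

An \emph{oracle call} takes $(i,\theta,v)$ and returns
\[
\ell_i(\theta),\quad\nabla\ell_i(\theta),\quad\nabla^2\ell_i(\theta)v,\quad\varphi_i(\theta),\quad\nabla\varphi_i(\theta).
\]
With automatic differentiation this costs a constant number of evaluations of one object \cite{pearl}. Algorithms know the constants in Assumption~\ref{as} and may be adaptive and randomized. Their \emph{cost} is the largest expected number of calls over all admissible instances, including the calls spent on training. The three errors are defined by
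\[
e_{\rm score}^2=\E(\widehat\CV-\CV)^2,\quad
e_{\rm loss}^2=\frac1n\sum_i\E(\hat c_i-c_i)^2,\quad
e_{\rm model}^2=\frac1n\sum_i\E\|\hat\theta_{-i}-\theta_{-i}\|^2 .
\]
The dataset is fixed, and the expectations are over the algorithm.

\subsection{Second-order approximation}

The one-object identity of \cite{kg} reads
\begin{equation}\label{eq:diff}
\cL-\cL_{-i}=\frac1n(\ell_i-\cL_{-i}),\qquad\text{hence}\qquad
\nabla\cL(\theta_{-i})=\frac1n\nabla\ell_i(\theta_{-i}).
\end{equation}
We expand all $n$ of these equations at one point $\hat\theta$ of the ball $\mathcal B=\{\theta:\|\theta\|\le R+1\}$. Write
\[
g_i=\nabla\ell_i(\hat\theta),\quad a_i=\nabla\varphi_i(\hat\theta),\quad
H_j=\nabla^2\ell_j(\hat\theta),\quad H=\frac1n\sum_jH_j .
\]

\begin{lemma}\label{lem:expand}
Every $\theta_{-i}$ lies in $\mathcal B$. With $r_i=c_i-\varphi_i(\hat\theta)-\frac1na_i\T H^{-1}g_i$,
\[
\Big\|\theta_{-i}-\hat\theta-\frac1nH^{-1}g_i\Big\|+|r_i|\le C\big(n^{-2}+\|\hat\theta-\theta^*\|\big).
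\]
\end{lemma}

Thus the score splits into the in-sample loss, an \emph{influence term} $J$, and a remainder:
\begin{equation}\label{eq:split}
\CV=\frac1n\sum_i\varphi_i(\hat\theta)+\frac Jn+\frac1n\sum_ir_i,
\qquad J=\frac1n\sum_ia_i\T H^{-1}g_i .
\end{equation}

\subsection{Hessian decomposition}

The representation of $H$ as an average of bounded matrices gives two known tools. We prove both in the form needed. The first is a cheap but noisy inverse, in the spirit of \cite{forsythe,lissa}.

\begin{lemma}\label{lem:inverse}
Let $H_1,\dots,H_n$ be symmetric, with $\|H_j\|\le L$ and mean $H\succeq\mu I$. There is a random matrix $M$, with the same law as $M\T$, such that
\[
\E M=H^{-1},\qquad \E\|Mx\|^2\le4\|x\|^2/\mu^2\quad\text{for every }x.
\]
Computing $Mx$ takes at most $2\kappa^2$ products of the form $H_jv$ in expectation.
\end{lemma}

The second tool is the observation of \cite{hannah} that variance reduction \cite{svrg} reaches polynomial accuracy in a constant number of passes.

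\begin{lemma}\label{lem:fit}
Let $F$ be a $\mu/2$-strongly convex average of at most $n$ functions with $L$-Lipschitz gradients, and let $x^*$ be its minimizer. With at most $18n$ component gradients one can compute $\hat x$ with $\E\|\hat x-x^*\|^2\le Cn^{-6}\|x^*\|^2$.
\end{lemma}

\section{Complexity of leave-one-out cross-validation}\label{sec:main}

We first estimate the influence term, then pass to the exact leave-one-out quantities, and finally show that the rates are optimal.

\subsection{Estimation of the influence term}

The next theorem is proved in Appendix~\ref{app:influence}.

\begin{theorem}\label{thm:influence}
Let the $H_j$ be as in Lemma~\ref{lem:inverse}, let $\|a_i\|,\|g_i\|\le G$, and let $b\in[n]$. Using at most $7\kappa^2nb$ products $H_jv$ in expectation, one can compute an unbiased estimate $\hat J$ of $J$ with
\[
\big(\E(\hat J-J)^2\big)^{1/2}\le\frac{7LG^2}{\mu^2\,b\sqrt n}.
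\]
The remaining work is $O(nd(b+\log n))$ arithmetic operations in expectation.
\end{theorem}

The estimator starts from rough, independent, unbiased solutions $u_i\approx H^{-1}g_i$ and $v_i\approx H^{-1}a_i$, each with error of order $b^{-1/2}$. It uses the identity
\begin{equation}\label{eq:adjoint}
a_i\T u_i+g_i\T v_i-v_i\T Hu_i
=a_i\T H^{-1}g_i-(v_i-H^{-1}a_i)\T H(u_i-H^{-1}g_i).
\end{equation}
The last term is centered and of order $1/b$, so its average over $i$ is of order $1/(b\sqrt n)$.

The left side still contains the $n^2$ numbers $v_i\T H_ju_i$, but we need only their mean, which is \emph{linear} in the per-object Hessians. For each $j$, the mean over $i$ is a normalized trace, and $O(b)$ products with $H_j$ estimate it to within $O(1/b)$. These errors cancel over $j$ and again give $1/(b\sqrt n)$.

\subsection{Upper and lower bounds}

The two main theorems are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

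\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as}, for every $d$ and every $b\in[n]$ there is an algorithm of cost at most $Cnb$ with
\[
e_{\rm score}\le\frac{C}{n^{3/2}\,b},\qquad
e_{\rm loss}\le\frac{C}{n^{3/2}\sqrt b},\qquad
e_{\rm model}\le\frac{C}{n\sqrt b}.
\]
Computing the score takes $O(nd(b+\log n))$ further arithmetic operations in expectation.
\end{theorem}

For $b\gg\sqrt n$ the first bound is below the linearization error $n^{-2}$. This is achieved by estimating the remainder in \eqref{eq:split} from $b$ actual refits.

\begin{theorem}\label{thm:lower}
Let $1\le b\le n/100$. For every algorithm of cost at most $nb$, the worst-case errors under Assumption~\ref{as} satisfy
\[
e_{\rm score}\ge\frac{c}{n^{3/2}\,b},\qquad
e_{\rm loss}\ge\frac{c}{n^{3/2}\sqrt b},\qquad
e_{\rm model}\ge\frac{c}{n\sqrt b}.
\]
The first two bounds hold in every dimension $d\ge33b$, and the third in every dimension $d\ge n/2$. They hold even if $\varphi_i=\ell_i$, every $\ell_i$ is a $\mu$-strongly convex quadratic, and $\theta^*$ is given.
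\end{theorem}

Together they answer the question in the introduction.

\begin{corollary}\label{cor}
In dimension $d$, the least cost of guaranteeing $e_{\rm score}\le n^{-2}$ is
\[
\Theta\big(n\min\{d,\sqrt n\}\big).
\]
For $d\ge n$, the least cost of guaranteeing $e_{\rm loss}\le n^{-2}$ is $\Theta(n^2)$.
\end{corollary}

Forming the Hessian is therefore optimal in order exactly when $d=O(\sqrt n)$. In high dimension, the score is cheaper than its summands by a factor $\sqrt n$. Two of our hypotheses are essential for this saving.

\begin{proposition}\label{prop}
Let $d\ge n/2$, and consider algorithms of cost at most $n^2/100$.
\begin{enumerate}
\item[(i)] Every deterministic algorithm has worst-case error $e_{\rm score}\ge c/n$.
\item[(ii)] If Assumption~\ref{as}(c) is dropped and $n$ is even, every randomized algorithm has worst-case error $e_{\rm score}\ge c/n^2$.
\end{enumerate}
\end{proposition}

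The in-sample loss already has error $O(1/n)$. By (i), no subquadratic deterministic method improves on that order in high dimension.

\section{Comparison with existing methods}\label{sec:comp}

Our results are theoretical, and we report no experiments. Table~\ref{tab:comp} gives the guarantees that existing techniques yield in our model when $\varphi_i=\ell_i$. The translation into oracle calls is ours, and it lets every method use the solver of Lemma~\ref{lem:fit}.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Method & Calls & Error in the score & Calls for $O(n^{-2})$\\
\midrule
Refit $n$ times & $n^2$ & $n^{-3}$ & $n^2$\\
Infinitesimal jackknife \cite{giordano,wilson} & $n\min\{d,n\}$ & $n^{-2}$ & $n\min\{d,n\}$\\
Hutch++ applied to $J$ \cite{hutchpp} & $nb$ & $n^{-1}b^{-1}$ & $n^2$\\
Neumann sampling of $J$ \cite{forsythe,lissa} & $nb$ & $n^{-3/2}b^{-1/2}$ & $n^2$\\
Theorem~\ref{thm:upper} & $nb$ & $n^{-3/2}b^{-1}$ & $n^{3/2}$\\
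\bottomrule
\end{tabular}
\caption{Orders of cost and error for $1\le b\le n$.}
\label{tab:comp}
\end{table}

Hutch++ estimates $J$ to within $O(1/b)$ from $b$ accurate linear solves. Neumann sampling averages $nb$ copies of $a_i\T Mg_i$ with $i$ uniform, and has error $O((nb)^{-1/2})$. Our estimator has the dependence on $b$ of the first method and the dependence on $n$ of the second.

\section{Discussion}\label{sec:disc}

In \cite{kg}, bounded per-object Hessians show that one object changes the landscape only slightly. Here the same bound controls the variance of an estimator of that change. Theorem~\ref{thm:influence} is a statement of linear algebra, so it also applies when the $H_j$ are damped Gauss--Newton matrices of a network. A layerwise norm bound of the kind derived in \cite{kg} then supplies $L$.

The results have four limitations. First, the link between $J$ and exact cross-validation uses Assumption~\ref{as}, which ReLU networks do not satisfy. Second, the bounds are tight in $n$ and $b$, and Corollary~\ref{cor} also in $d$, but we have not optimized the dependence on $\kappa$ or the other constants. Third, the lower bounds use per-object Hessians of high rank, so they do not restrict algorithms designed for generalized linear models. Finally, we count exact real operations, and our method for the individual losses is efficient in oracle calls only: it uses $O(n^2bd)$ arithmetic.

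\section{Conclusion}\label{sec:concl}

We have determined the oracle complexity of leave-one-out cross-validation for smooth losses with Lipschitz Hessians and a strongly convex average. The accuracy of the classical approximations costs $\Theta(\min\{d,\sqrt n\})$ passes over the data. The score, the held-out losses and the refitted models obey three different optimal rates. The sharp dependence on the condition number remains open.

\appendix
\section{Appendix}\label{app}

\subsection{Proof of Lemma~\ref{lem:expand}}

\begin{proof}
Strong convexity and \eqref{eq:diff} give
\[
\mu\|\theta_{-i}-\theta^*\|\le\|\nabla\cL(\theta_{-i})\|\le\frac{G+L\|\theta_{-i}-\theta^*\|}{n}.
\]
Hence $\|\theta_{-i}-\theta^*\|\le2G/(\mu n)\le1$ for $n\ge n_0$, and $\theta_{-i}\in\mathcal B$. On $\mathcal B$, the gradients of all $\ell_i$ and $\varphi_i$ have norm at most $G_1=G+L(2R+1)$.

Put $\zeta=\|\hat\theta-\theta^*\|\le2R+1$ and $\Delta=\theta_{-i}-\hat\theta$. Then $\|\Delta\|\le C/n+\zeta$ and $\|\Delta\|^2\le C(n^{-2}+\zeta)$. Expand both sides of the gradient equation in \eqref{eq:diff} at $\hat\theta$. Since $\|\nabla\cL(\hat\theta)\|\le L\zeta$,
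\[
\|H\Delta-g_i/n\|\le L\zeta+\frac\rho2\|\Delta\|^2+\frac Ln\|\Delta\|\le C(n^{-2}+\zeta).
\]
Multiplying by $H^{-1}$ bounds the first term in the lemma. The bound on $r_i$ follows from $|c_i-\varphi_i(\hat\theta)-a_i\T\Delta|\le L\|\Delta\|^2/2$ and $\|a_i\|\le G_1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:inverse}}

\begin{proof}
Let $\eta=\mu/L^2$ and $p=1-1/(2\kappa^2)$. Draw $\tau$ with $\Pr(\tau=t)=(1-p)p^t$ for $t\ge0$, and independent uniform indices $j_1,j_2,\dots$. Define
\[
M=\frac{\eta}{(1-p)p^\tau}\,(I-\eta H_{j_\tau})\cdots(I-\eta H_{j_1}).
\]
Transposition reverses a product of i.i.d.\ symmetric factors, so it preserves the law. For uniform $j$,
\[
\E\|(I-\eta H_j)x\|^2\le(1-2\eta\mu+\eta^2L^2)\|x\|^2=(1-\kappa^{-2})\|x\|^2 .
\]
Therefore
\[
\E\|Mx\|^2\le\frac{\eta^2\|x\|^2}{1-p}\sum_{t\ge0}\Big(\frac{1-\kappa^{-2}}p\Big)^t\le4\kappa^4\eta^2\|x\|^2=\frac{4\|x\|^2}{\mu^2}.
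\]
Finally, $\E M=\eta\sum_{t\ge0}(I-\eta H)^t=H^{-1}$ and $\E\tau\le2\kappa^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fit}}

\begin{proof}
Let $f_j$ be the components of $F$, and put $\nu=\mu/2$ and $K=L/\nu$. An epoch starting from $x_0$ computes $\nabla F(x_0)$ and makes $n$ steps
\[
x_{t+1}=x_t-\eta_t\big(\nabla F(x_0)+\nabla f_{j_t}(x_t)-\nabla f_{j_t}(x_0)\big),
\]
where $j_t$ is uniform, $\eta_t=2/(\nu s_t)$ and $s_t=t+6K^2$.

Let $D_t=\E\|x_t-x^*\|^2$. The direction is conditionally unbiased for $\nabla F(x_t)$. Its second moment is at most $L^2D_t+L^2\E\|x_t-x_0\|^2\le3L^2D_t+2L^2D_0$. Since $3\eta_tL^2\le\nu$,
\[
D_{t+1}\le(1-2\eta_t\nu+3\eta_t^2L^2)D_t+2\eta_t^2L^2D_0\le\Big(1-\frac2{s_t}\Big)D_t+\frac{8K^2D_0}{s_t^2}.
\]
Induction, using $(s-1)/s^2\le1/(s+1)$, gives $D_t\le8K^2D_0/s_t$. An epoch thus costs at most $3n$ gradients and multiplies the mean squared error by at most $8K^2/n$. Run six epochs from the origin.
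\end{proof}

\subsection{Proof of Theorem~\ref{thm:influence}}\label{app:influence}

\begin{proof}
\textbf{Rough solutions.} Let $u_i$ be the average of $b$ copies of $Mg_i$, and $v_i$ the average of $b$ copies of $Ma_i$. All $2nb$ copies of $M$ are independent. Let $U,V\in\R^{d\times n}$ have columns $u_i,v_i$. By Lemma~\ref{lem:inverse}, $\E\|U\|_F^2$ and $\E\|V\|_F^2$ are at most $4nG^2/\mu^2$. The errors $u_i-H^{-1}g_i$ and $v_i-H^{-1}a_i$ are independent and centered, with second moments at most $4G^2/(\mu^2b)$. Put
\[
T=\frac1n\tr(V\T HU),\qquad J_0=\frac1n\sum_i(a_i\T u_i+g_i\T v_i)-T .
\]
By \eqref{eq:adjoint}, $J_0-J$ is an average of $n$ independent centered variables, and
\begin{equation}\label{eq:var1}
\E(J_0-J)^2\le\frac{L^2}{n}\Big(\frac{4G^2}{\mu^2b}\Big)^2=\frac{16L^2G^4}{\mu^4nb^2}.
\end{equation}
It remains to estimate $T$. We condition on $U$ and $V$.

\textbf{The dominant subspace.} We use the following result of \cite{liberty}. Given $A\in\R^{n\times d}$ and an even $s$, Frequent Directions computes, in $O(nds)$ operations, a matrix $B\in\R^{s\times d}$ with $\|A\T A-B\T B\|\le2\|A\|_F^2/s$.

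Apply it with $A=U\T$ and $s=2b$. Let $p_1,\dots,p_r$, with $r\le2b$, be an orthonormal basis of the row space of $B$. Put $P=\sum_kp_kp_k\T$ and $U_\perp=(I-P)U$. Since $B(I-P)=0$,
\begin{equation}\label{eq:deflate}
\|U_\perp\|^2=\|(I-P)(UU\T-B\T B)(I-P)\|\le\|U\|_F^2/b .
\end{equation}
Using at most $2nb$ products, compute exactly
\[
T_1=\frac1n\tr(V\T HPU)=\frac1n\sum_{k=1}^r(VU\T p_k)\T Hp_k .
\]
The rest is $T-T_1=n^{-2}\sum_j\tr A_j$, where $A_j=V\T H_jU_\perp$. By \eqref{eq:deflate},
\[
\|A_j\|_F^2\le L^2\|V\|_F^2\|U\|_F^2/b .
\]

\textbf{Separate sketches.} Let $N\in[n,2n)$ be a power of two and $(h_{\alpha i})$ the $N\times N$ Walsh--Hadamard matrix with entries $\pm1$. Draw independent uniform signs $\sigma_1,\dots,\sigma_n$, and put $\xi_\alpha=(h_{\alpha i}\sigma_i)_{i\le n}$. Each $\xi_\alpha$ is uniform on $\{\pm1\}^n$, and $N^{-1}\sum_\alpha\xi_\alpha\xi_\alpha\T=I$ for every $\sigma$.

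For $j\in[n]$ and $k\in[b]$, draw independent uniform indices $\alpha(j,k)\in[N]$. Using $nb$ products, compute
\[
\hat T=T_1+\frac1{n^2b}\sum_{j=1}^n\sum_{k=1}^b\big(V\xi_{\alpha(j,k)}\big)\T H_j\big(U_\perp\xi_{\alpha(j,k)}\big).
\]
Given $\sigma$, the summands are independent, and summand $(j,k)$ has mean $\tr A_j$. This mean does not depend on $\sigma$. The conditional variance of the summand, averaged over $\sigma$, is therefore the variance of $\xi\T A_j\xi$ for uniform $\xi\in\{\pm1\}^n$, which equals
\[
\sum_{i<i'}\big((A_j)_{ii'}+(A_j)_{i'i}\big)^2\le2\|A_j\|_F^2 .
\]
Thus $\E[\hat T\mid U,V]=T$. Since $U$ and $V$ are independent,
\begin{equation}\label{eq:var2}
\E(\hat T-T)^2\le\frac{nb}{n^4b^2}\cdot\frac{2L^2}{b}\,\E\|U\|_F^2\,\E\|V\|_F^2\le\frac{32L^2G^4}{\mu^4nb^2}.
\end{equation}

\textbf{The estimate.} Output $\hat J=n^{-1}\sum_i(a_i\T u_i+g_i\T v_i)-\hat T$. It is unbiased. The errors in \eqref{eq:var1} and \eqref{eq:var2} are uncorrelated, and $16+32<7^2$. The expected number of products is at most $(4\kappa^2+3)nb\le7\kappa^2nb$.

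Two fast Walsh--Hadamard transforms give all the vectors $V\xi_\alpha$ and $U_\perp\xi_\alpha$ in $O(nd\log n)$ operations. Every other step takes $O(nbd)$ operations in expectation. The matrices $A_j$ are never formed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
Apply Lemma~\ref{lem:fit} to $\cL$ and project the result onto $\mathcal B$. This gives $\hat\theta$ with $\E\|\hat\theta-\theta^*\|^2\le Cn^{-6}$, so the bound in Lemma~\ref{lem:expand} has root mean square at most $Cn^{-2}$. One pass gives all $\varphi_i(\hat\theta)$, $a_i$ and $g_i$, and $\|a_i\|,\|g_i\|\le G_1$. The steps below use fresh randomness.

\textbf{Score.} Estimate $J$ by Theorem~\ref{thm:influence}, applied conditionally on $\hat\theta$ with $G_1$ in place of $G$. In \eqref{eq:split} this contributes an error of at most $Cn^{-3/2}b^{-1}$.

For the remainder, draw $k$ independent uniform indices. For each drawn $i$, apply Lemma~\ref{lem:fit} to $\cL_{-i}$, project onto $\mathcal B$, and evaluate $\varphi_i$. Apply the lemma also to the quadratic $u\mapsto\frac12u\T Hu-g_i\T u$, whose component gradients are $H_ju-g_i$ and whose minimizer has norm at most $G_1/\mu$. Since $\varphi_i$ is $G_1$-Lipschitz on $\mathcal B$, these $O(n)$ calls give $r_i$ with root mean square error at most $Cn^{-3}$. The average of the $k$ results estimates $n^{-1}\sum_ir_i$ with error at most
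\begin{equation}\label{eq:rem}
k^{-1/2}\big(\E\max_ir_i^2\big)^{1/2}+Cn^{-3}\le C\big(n^{-2}k^{-1/2}+n^{-3}\big).
\end{equation}
Take $k=b$. Because $b\le n$, this is at most $Cn^{-3/2}b^{-1}$. The step uses $O(nb)$ calls and $O(nbd)$ operations.

\textbf{Losses.} Draw $nb$ independent pairs $(M_t,z_t)$, where $M_t$ is a copy of $M$ and $z_t\sim\mathcal N(0,I_d)$ is independent of it. Compute the vectors $M_tz_t$, and for every $i$ output
\[
\hat c_i=\varphi_i(\hat\theta)+\frac1n\cdot\frac1{nb}\sum_{t=1}^{nb}(a_i\T M_tz_t)(z_t\T g_i).
\]
Given $\hat\theta$, each summand has mean $a_i\T H^{-1}g_i$ and second moment at most $3\|g_i\|^2\,\E\|M\T a_i\|^2\le12G_1^4/\mu^2$. Hence $e_{\rm loss}\le C(n^{-3/2}b^{-1/2}+n^{-2})$, and the first term dominates.

\textbf{Models.} Output $\hat\theta_{-i}=\hat\theta+u_i/n$, with $u_i$ as in Appendix~\ref{app:influence}. Then $e_{\rm model}\le C(n^{-1}b^{-1/2}+n^{-2})$, and again the first term dominates.
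\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
We bound the mean squared errors from below on a random instance.

\textbf{The instances.} Fix positive integers $q\le n/2$ and $m\le n$ with
\begin{equation}\label{eq:mq}
mq\ge32nb .
\end{equation}
We work in $\R^q$, with standard basis $e_1,\dots,e_q$. Split the objects into pairs, and give successive pairs the vectors $g_i=\pm e_1,\pm e_2,\dots$, cycling through the basis. If $n$ is odd, set $g_n=0$. Then
\begin{equation}\label{eq:g}
\sum_ig_i=0,\qquad\frac1n\sum_ig_ig_i\T\preceq\frac2qI,\qquad\frac1n\sum_i\|g_i\|^2\ge1-\frac1n .
\end{equation}
Also assign each object $j$ to a group $s(j)\in[m]$, with at most $2n/m$ objects per group. Let $h=(L+\mu)/2$, and let $0<\delta\le\min\{1/2,(L-\mu)/(L+\mu)\}$ be a small constant chosen below. For symmetric matrices $E_1,\dots,E_m$ of norm at most $\delta$, put
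\[
\ell_j(\theta)=\varphi_j(\theta)=\frac h2\,\theta\T(I+E_{s(j)})\theta+G\,g_j\T\theta .
\]
The Hessians have spectra in $[\mu,L]$ and $\theta^*=0$, so Assumption~\ref{as} holds. If $d>q$, add $h/2$ times the squared norm of the other coordinates. Rescaling $\theta$ by $G/h$ and the losses by $G^2/h$ changes the errors by constant factors, so we take $h=G=1$.

\textbf{Sensitivity.} We have $\theta_{-i}=K_i^{-1}g_i$, where $K_i=\sum_{j\ne i}(I+E_{s(j)})$. Let $\partial$ denote the derivative when each $E_s$ moves in a symmetric direction $D_s$ with $\|D_s\|\le2$. Then
\begin{align*}
\partial\theta_{-i}&=-K_i^{-1}\Big(\sum_{j\ne i}D_{s(j)}\Big)K_i^{-1}g_i,\\
\partial c_i&=\big(g_i+(I+E_{s(i)})\theta_{-i}\big)\T\partial\theta_{-i}+\tfrac12\theta_{-i}\T D_{s(i)}\theta_{-i}.
\end{align*}
Put $\bar D=n^{-1}\sum_jD_{s(j)}$. We have $\|nK_i^{-1}-I\|=O(\delta+1/n)$ and $\|\theta_{-i}\|=O(1/n)$, with absolute constants. Both left sides below are therefore $O(\delta+1/n)$, and we choose $\delta$ and $n_0$ so that, for all admissible $E_s$ and $D_s$,
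\begin{equation}\label{eq:sens}
\|n\,\partial\theta_{-i}+\bar Dg_i\|\le\frac18,\qquad|n\,\partial c_i+g_i\T\bar Dg_i|\le\frac18 .
\end{equation}

\textbf{The prior.} Let $\gamma$ be the standard Gaussian measure on symmetric $q\times q$ matrices with the Frobenius inner product. It is the law of $(Y+Y\T)/2$, where $Y$ has i.i.d.\ standard normal entries. The standard bound $\E\|Y\|\le2\sqrt q$ gives $\int\|W\|\,d\gamma\le2\sqrt q$. The function
\[
\chi(W)=\min\{1,(5\sqrt q-\|W\|)_+\}
\]
is $1$-Lipschitz in the Frobenius norm, and equals $1$ when $\|W\|\le4\sqrt q$. By Markov's inequality, $Z=\int\chi^2d\gamma\ge1/2$. Draw $W_1,\dots,W_m$ independently from $Z^{-1}\chi^2d\gamma$, and set $E_s=\delta W_s/(5\sqrt q)$. Every resulting instance is admissible, and
\begin{equation}\label{eq:chi}
\E\,\chi(W_s)^{-2}\le1/Z\le2 .
\end{equation}

\textbf{The posterior.} Strengthen the oracle so that a call $(j,\theta,v)$ reveals $W_{s(j)}\theta$ and $W_{s(j)}v$. These determine the original answer. Let $\cT$ consist of the algorithm's random seed and the final transcript. Let $\Pi_s$ project onto the orthogonal complement of all vectors submitted to group $s$. The transcript determines the component $W_s^0$ of $W_s$ orthogonal to the subspace
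\[
\mathcal S_s=\{\Pi_sX\Pi_s:X=X\T\}.
\]

Suppose first that the prior is $\gamma^{\otimes m}$. Each call observes linear functionals that are determined by the past. Induction on the number of calls shows that, on the event that the algorithm stops, the components in the spaces $\mathcal S_s$ are independent standard Gaussians given $\cT$. Our prior has a product density with respect to $\gamma^{\otimes m}$. By Bayes' rule, the components $X_s=W_s-W_s^0$ are still independent given $\cT$, with densities
\[
\pi_s(X)\propto\chi(W_s^0+X)^2\,e^{-\|X\|_F^2/2}\qquad\text{on }\mathcal S_s .
\]

Take a unit direction in $\mathcal S_s$. Let $x$ be the coordinate along it, and let a prime denote the derivative along it. For the standard Gaussian measure $\gamma_s$ on $\mathcal S_s$, integration by parts gives $\int x(\chi^2)'d\gamma_s=\int(x^2-1)\chi^2d\gamma_s$. Hence
\[
\int(2\chi'-x\chi)^2d\gamma_s=\int\big(4\chi'^2+(2-x^2)\chi^2\big)d\gamma_s .
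\]
We have $|\chi'|\le1$, and $\chi'=0$ almost everywhere on $\{\chi=0\}$. Dividing by $\int\chi^2d\gamma_s$ gives
\begin{equation}\label{eq:fisher}
\E\big[((\log\pi_s)')^2\mid\cT\big]\le2+4\,\E\big[\chi(W_s)^{-2}\mid\cT\big].
\end{equation}

\textbf{An estimation inequality.} Fix a symmetric $A$ with $\|A\|\le2$, and put $D_s=\Pi_sA\Pi_s\in\mathcal S_s$. These directions are determined by $\cT$ and satisfy $\|D_s\|_F\le\|A\|_F$. Let $S$ be the sum over $s$ of the derivative of $\log\pi_s$ at $X_s$ in direction $D_s$. Given $\cT$, its terms are independent and centered. By \eqref{eq:chi} and \eqref{eq:fisher},
\[
\E S^2\le10m\|A\|_F^2 .
\]

Let $f$ be a real function of $(E_1,\dots,E_m)$ that is smooth near the admissible set, and let $\hat f$ be determined by $\cT$. The densities $\pi_s$ are Lipschitz with compact support, so integration by parts gives
\[
\frac{\delta}{5\sqrt q}\,\E[\partial f\mid\cT]=\E[(\hat f-f)S\mid\cT].
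\]
Taking expectations and applying the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:vt}
\E(\hat f-f)^2\ge\frac{\delta^2\,(\E\,\partial f)^2}{250\,qm\,\|A\|_F^2}.
\end{equation}

\textbf{Most directions are unexplored.} Define
\[
\alpha_{ij}=g_i\T\Pi_{s(j)}g_i\in[0,1],\qquad\beta_{kj}=e_k\T\Pi_{s(j)}e_k\in[0,1].
\]
Let $\langle\cdot\rangle$ denote expectation together with uniform averaging over $i,j\in[n]$ and $k\in[q]$. A call submits two vectors, so $\E\sum_s(q-\tr\Pi_s)\le2nb$. The bound on the group sizes and \eqref{eq:mq} give $\langle1-\beta\rangle\le4nb/(mq)\le1/8$. By \eqref{eq:g}, for $n\ge8$,
\[
\langle\alpha\rangle\ge1-\frac1n-2\langle1-\beta\rangle\ge\frac58 .
\]
Since $\langle\alpha^2\rangle\ge\langle\alpha\rangle^2$ and $\alpha\beta\ge\alpha+\beta-1$,
\begin{equation}\label{eq:avg}
\min\{\langle\alpha\rangle,\langle\alpha^2\rangle,\langle\alpha\beta\rangle\}\ge\frac14 .
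\end{equation}

\textbf{Score.} Take $m=n$ and $q=\lceil32b\rceil\le33b$. Choose $f=\CV$ and $A=I$. Then $g_i\T D_{s(j)}g_i=\alpha_{ij}$, so \eqref{eq:sens} and \eqref{eq:avg} give $-\E\,\partial f\ge1/(8n)$. Since $\|A\|_F^2=q$, inequality \eqref{eq:vt} bounds the mean squared error below by $c/(n^3q^2)$. This is of order $1/(n^3b^2)$.

\textbf{Losses.} Keep $m$ and $q$. For $f_i=c_i$ choose $A=g_ig_i\T$, so that $g_i\T D_{s(j)}g_i=\alpha_{ij}^2$ and $\|A\|_F\le1$. By \eqref{eq:sens} and \eqref{eq:avg}, the average over $i$ of $-\E\,\partial f_i$ is at least $1/(8n)$. Here each derivative is taken in its own direction, and an index with $g_i=0$ contributes zero. By Jensen's inequality and \eqref{eq:vt}, the average mean squared error is at least $c/(n^3q)$. This is of order $1/(n^3b)$.

\textbf{Models.} Take $q=\lfloor n/2\rfloor$ and $m=\lceil32nb/q\rceil\le70b\le n$. For $f_{ik}=e_k\T\theta_{-i}$ choose $A=g_ie_k\T+e_kg_i\T$. Then $\|A\|_F\le2$ and
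\[
e_k\T D_{s(j)}g_i=(e_k\T\Pi_{s(j)}g_i)^2+\alpha_{ij}\beta_{kj}\ge\alpha_{ij}\beta_{kj}.
\]
The average over $i$ and $k$ of $-\E\,\partial f_{ik}$ is again at least $1/(8n)$. Apply \eqref{eq:vt}, sum over $k$ and average over $i$. By Jensen's inequality the result is at least $c/(n^2m)$, which is of order $1/(n^2b)$.

In each case the worst-case mean squared error is at least its average under the prior.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
For $d\ge\sqrt n$, use Theorem~\ref{thm:upper} with $b=\lceil C\sqrt n\rceil$. For $d<\sqrt n$, form $H$ with $nd$ calls and compute $J$ exactly. Then take $k$ in \eqref{eq:rem} to be a large constant. This proves the upper bound for the score.

For the lower bound, let $b=\min\{d/33,\,c\sqrt n/2\}$, with $c$ from Theorem~\ref{thm:lower}. If $b\ge1$, any algorithm of cost at most $nb$ has worst-case error at least $2n^{-2}$. Otherwise $d<33$, and it suffices to rule out cost $n/2$. Add independent standard normal constants to the losses $\ell_i=\varphi_i$ of a fixed instance. In expectation, at least $n/2$ objects are never queried. The mean squared error of the score is therefore at least $1/(2n)$.

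For the individual losses, refitting every model by Lemma~\ref{lem:fit} gives error $O(n^{-3})$ at cost $O(n^2)$. The lower bound is Theorem~\ref{thm:lower} with $b=n\min\{1/100,c^2/4\}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

\begin{proof}
Use the normalization and the vectors $g_i$ of Appendix~\ref{app:lower}, with $q=\lfloor n/2\rfloor$, $m=n$ and $s(j)=j$. Condition \eqref{eq:mq} holds for $b=n/100$.

(i) Run the algorithm with all $E_j=0$, and let $\Pi_j$ be the resulting projectors. The instances $E_j=t\Pi_j$, for $0\le t\le\delta$, give identical answers and hence identical outputs. The count leading to \eqref{eq:avg} applies to this single run. With \eqref{eq:sens} it gives $d\,\CV/dt\le-1/(8n)$. The error is therefore at least $\delta/(16n)$ at $t=0$ or at $t=\delta$.

(ii) The $g_i$ are now unit vectors at mutual distance at least $\sqrt2$. Fix a smooth function $\omega:\R\to[0,1]$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Define
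\[
B_i(\theta)=\frac{(g_i\T x)\,\omega(\|x\|)}{(n-1)^2},\qquad x=(n-1)\theta-g_i .
\]
The supports of the $B_i$ are disjoint and avoid the origin, and $\|\nabla^2B_i\|\le C_0$ for an absolute constant $C_0$. Put $\lambda=\min\{1/8,\delta/C_0\}$. Draw independent uniform signs $\sigma_{ji}$ for $j\ne i$, and let
\[
\ell_j(\theta)=\varphi_j(\theta)=\frac12\|\theta\|^2+g_j\T\theta+\lambda\sum_{i\ne j}\sigma_{ji}B_i(\theta).
\]
Parts (a) and (b) of Assumption~\ref{as} hold, with $\theta^*=0$.

Let $\bar\sigma_i=(n-1)^{-1}\sum_{j\ne i}\sigma_{ji}$. In the region $\|(n-1)\theta-g_i\|<1/4$,
\[
\sum_{j\ne i}\nabla\ell_j(\theta)=(n-1)\theta-g_i+\lambda\bar\sigma_ig_i .
\]
This vanishes at $y_ig_i$, where $y_i=(1-\lambda\bar\sigma_i)/(n-1)>0$, and that point lies in the region. Hence $\theta_{-i}=y_ig_i$ and $c_i=y_i+y_i^2/2$. Changing any one sign from $+1$ to $-1$ therefore raises $\CV$ by at least $2\lambda/n^3$.

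The answer to a call depends on at most one sign, and we reveal that sign. Given the seed and the transcript, the unrevealed signs are independent and uniform. Each has conditional covariance at most $-\lambda/n^3$ with $\CV$. By Bessel's inequality, the conditional variance of $\CV$ is at least $\lambda^2n^{-6}$ times their number. Their expected number is at least $n(n-1)-n^2/100\ge n^2/2$. The mean squared error is thus at least $\lambda^2/(2n^4)$.
\end{proof}

\end{document}
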